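# Surplus Latent Dimensions Accelerate Reconstruction: Minimax Rates for Autoencoder Pre-training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent Space Distribution Matching (LSDM; Chong and Feng, 2026) pre-trains an autoencoder on $M$ responses and then fits a conditional generator in its latent space. Its reconstruction bound deteriorates once the latent dimension $m$ exceeds the intrinsic dimension $d$. We show that the minimax rate moves in the opposite direction. For $\beta$-smooth data in $\mathbb R^q$ with a latent density bounded below, and decoders in a fixed Hölder ball of order $\gamma\in[1,\beta]$, the minimax reconstruction error has exact order
$$M^{-\frac{\beta}{d}\left(1+\frac{m-d}{\gamma(q-m)}\right)},\qquad d\le m<q.$$
For every $m>d$, this is polynomially smaller than the error with which the data manifold itself can be estimated. The gain has two costs. The encoder needs a polynomially growing Lipschitz constant, and the empirical distribution of the latent codes converges more slowly. We determine the trade-off between reconstruction error and this latent sampling error up to constant factors.

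## 1 Introduction

Latent generative models are trained in two stages. An autoencoder first compresses the response, and a generator is then fitted to the codes. The dimension of the code affects both stages, and it is natural to expect that it should equal the intrinsic dimension of the data.

Chong and Feng (2026) study this design with $n$ paired observations and $N$ unpaired responses. Put $M=n+N$. If the responses admit a perfect $\beta$-Hölder autoencoder of latent dimension $d$, with $\beta\ge1$, their Theorem 5.1 bounds the reconstruction error of a ReLU autoencoder of latent dimension $m>d$ by $M^{-\beta/(2\beta+m)}\log^2M$. They conclude that surplus dimensions slow convergence and recommend $m=d$.

A small example suggests otherwise. Suppose the data lie on a Lipschitz curve in $\mathbb R^3$. From $M$ samples we can locate the curve only within a tube of radius about $M^{-1}$, whose volume is about $M^{-2}$. A surface of bounded area can be folded so that it passes within about $M^{-2}$ of every point of this tube. A decoder with two latent coordinates can therefore reconstruct new data to accuracy $M^{-2}$ without knowing where in the tube they lie. This paper determines the exact extent of this effect.

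### 1.1 Related Work

Reconstruction bounds governed by the intrinsic dimension are known for $k$-flats (Canas et al., 2012), multiscale approximations (Liao and Maggioni, 2019) and Wasserstein autoencoders (Chakraborty and Bartlett, 2024). For chart autoencoders, Liu et al. (2024) obtain squared error $M^{-2/(d+2)}\log^4M$. The strongest benchmark comes from manifold estimation: a $\beta$-smooth manifold can be estimated at rate $M^{-\beta/d}$ up to logarithms, and no faster (Aamari and Levrard, 2019). Recent work on semi-supervised conditional generation (Liu et al., 2026; Su et al., 2026) bounds the error of the generated distribution. We know of no earlier minimax reconstruction rate whose exponent improves with the latent dimension.

On the deterministic side, Kvalheim and Sontag (2024) study continuous autoencoders, and Cohen et al. (2022) relate Lipschitz encoder–decoder pairs to metric entropy. Empirically, larger latent spaces improve reconstruction but can make generation harder (Yao et al., 2025; Xu et al., 2026).

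Several of our tools are classical. Folding a curve through a higher-dimensional region goes back to Shannon (1949), and coding the residual of a first stage is standard in quantization (Juang and Gray, 1982). Lemma 2.1 uses the Occam argument (Blumer et al., 1987) and an estimate for functions with scattered zeros (Narcowich et al., 2005). Our main lower bound adapts Yomdin's (1987) idea of controlling the volume of a smooth image through its Taylor polynomials.

### 1.2 Contributions

(1) We determine the minimax reconstruction rate for every latent dimension $d\le m<q$. With Lipschitz decoders, the manifold estimation exponent $\beta/d$ is multiplied by $(q-d)/(q-m)$. (2) If the encoder also has a bounded Lipschitz constant, the rate is $M^{-\beta/d}$ for every such $m$. Surplus dimensions thus slow the optimal rate in neither setting. (3) We find the optimal trade-off between reconstruction error and the sampling error of the latent matching objective. It separates the direct and composite objectives of LSDM.

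Section 2 describes the model and the estimator. Section 3 states the results, and Section 4 discusses their limits. Proofs are in the supplementary material.

### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean norm and $W_1$ for the 1-Wasserstein distance. For $\beta=k+r$ with $k\in\mathbb N_0$ and $r\in(0,1]$, the norm $\|f\|_{\mathcal H^\beta}$ adds, over all components, the sup norms of the derivatives of order at most $k$ and the $r$-Hölder constants of those of order $k$. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the dimensions, the Hölder orders and the Hölder radii. In each dimension we fix a smooth function $\chi$ with values in $[0,1]$, supported in $\{\|u\|_\infty<1/2\}$ and equal to $1$ on $\{\|u\|_\infty\le1/4\}$.

## 2 Autoencoding with Surplus Latent Dimensions

We observe independent pairs $(X_i,Y_i)_{i\le n}$ from $\mathbb P_{X,Y}$ and further independent responses $Y_{n+1},\dots,Y_M$ from $\mathbb P_Y$, with $M\ge2$. The pair $(X,Y)$ denotes a new observation, and $\mathcal Y$ is the support of $Y$. Fix $1\le d\le m<q$, $1\le\gamma\le\beta$ and $C_0\ge2q$.

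**Assumption 2.1 (Realizability).** $(X,Y)\in[0,1]^{p+q}$, and $Y=D^*\circ E^*(Y)$ a.s. for some $D^*:[0,1]^d\to[0,1]^q$ and $E^*:[0,1]^q\to[0,1]^d$ with $\mathcal H^\beta$ norms at most $C_0$.

This combines Assumptions 5.1 and 5.2 of Chong and Feng (2026), with both smoothness orders equal to $\beta$. They also take $d$ to be the Minkowski dimension of $\mathcal Y$. Our upper bounds do not need this, and the realizable laws in our lower bounds satisfy it.

Let $\mathcal M$ be the class of laws satisfying Assumption 2.1. Let $\mathcal M_+$ be the subclass in which $E^*(Y)$ has a density of at least $1/2$ on $[0,1]^d$.

**Definition 2.1 (Procedure).** A procedure is a possibly randomized rule that maps the data to a measurable encoder $\widehat E:[0,1]^q\to[0,1]^m$ and a decoder $\widehat D:[0,1]^m\to\mathbb R^q$ with $\|\widehat D\|_{\mathcal H^\gamma}\le K$. Its reconstruction risk on a class $\mathcal C$ is
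$$\mathsf R(\mathcal C)=\sup_{\mathcal C}\ \mathbb E\|Y-\widehat D\circ\widehat E(Y)\|.$$
We abbreviate $\mathsf R=\mathsf R(\mathcal M_+)$.

Some constraint on the decoder is necessary, since a Peano curve gives zero error with $m=1$. The case $\gamma=1$ is the Lipschitz condition under which Theorem 2.3 of Chong and Feng (2026) transfers latent errors to the response space. Throughout, put
$$\theta=\frac{m-d}{q-m},\qquad \nu=1+\frac\theta\gamma,\qquad a=\frac{\beta\nu}{d},\qquad \varepsilon_M=M^{-\beta/d}.$$

Our estimator starts from a *pilot*. This is a data-dependent pair $D_0:[0,1]^k\to[0,1]^q$, $E_0:[0,1]^q\to[0,1]^k$, with $d\le k\le m$ and $\mathcal H^\beta$ norms at most $C_0$, that reconstructs $Y_1,\dots,Y_M$ exactly. Pilots exist by Assumption 2.1. They are the empirical risk minimizers over these Hölder balls. Write $e(y)=\|y-D_0\circ E_0(y)\|\le\sqrt q$.

**Lemma 2.1 (Residual of a Pilot).** *For every pilot and all $r>0$,*
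$$\mathbb P(e(Y)>r)\le C_\mu(\varepsilon_M/r)^\mu .$$
*This holds with $\mu=d/\beta$ on $\mathcal M$, and with every $\mu>0$ on $\mathcal M_+$.*

The next lemma expresses the residual through $q-d$ coordinates. It does not require the range of $D_0$ to be a manifold.

**Lemma 2.2 (Straightening).** *For a pilot with $k=d$, there is $\Phi:[0,1]^d\times\mathbb R^{q-d}\to\mathbb R^q$ with $\|\Phi\|_{\mathcal H^\gamma}\lesssim1$ such that every $y\in[0,1]^q$ equals $\Phi(z,v)$ for some $z$ and some $v$ with $\|v\|_\infty\le e(y)/\sqrt q$.*

The $m-d$ surplus coordinates then encode $v$, with higher relative accuracy for smaller residuals.

**Lemma 2.3 (Residual Code).** *Let $0<t\le1$, and let $\lambda_0,\dots,\lambda_J>0$ have sum at most one. There is $\Gamma:[0,1]^{m-d}\to\mathbb R^{q-d}$ with $\|\Gamma\|_{\mathcal H^\gamma}\lesssim1$ such that, whenever $0\le j\le J$ and $\|v\|_\infty\le2^{-j}$,*
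$$\operatorname{dist}\big(v,\Gamma([0,t]^{m-d})\big)\lesssim(t\lambda_j)^{-\theta}2^{-j\nu}.$$

> **Framework 1: Residual folding**
>
> **Require:** responses, a thickness $t$, and weights $\lambda_0,\dots,\lambda_J$ with $J=\lceil\log_2(1/\varepsilon_M)\rceil$.
>
> 1. Fit a pilot with $k=d$, and construct $\Phi$ and $\Gamma$.
> 2. Set $\widehat D(z,w)=\Phi(z,\Gamma(w))$.
> 3. Let $\widehat E(y)$ minimize $\|y-\widehat D(u)\|$ over $u\in[0,1]^d\times[0,t]^{m-d}$.

This decoder and all pilot decoders have $\mathcal H^\gamma$ norm at most a constant $K_0$. We fix $K\ge K_0$ from now on. The lower bounds hold for every fixed $K$.

## 3 Theoretical Analysis

### 3.1 Reconstruction error analysis

**Theorem 3.1 (Minimax Reconstruction Rate).** *With infima taken over all procedures,*
$$\inf\mathsf R(\mathcal M_+)\asymp M^{-a}.$$
*If $a\ne1$, then $\inf\mathsf R(\mathcal M)\asymp M^{-\min(a,1)}$. If $a=1$, then $M^{-1}\lesssim\inf\mathsf R(\mathcal M)\lesssim M^{-1}(\log M)^{1+\theta}$.*

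The two extreme choices of decoder smoothness give
$$a=\frac\beta d\cdot\frac{q-d}{q-m}\quad(\gamma=1),\qquad\qquad a=\frac1d\Big(\beta+\frac{m-d}{q-m}\Big)\quad(\gamma=\beta).$$
Even when the decoder must be as smooth as the true one, the surplus dimensions are worth $(m-d)/(q-m)$ additional derivatives. The result also survives two relaxations of the model.

**Corollary 1.** *(i) If $\gamma=1$, the statements about $\mathcal M$ hold for any Hölder order of $E^*$, and even for merely measurable $E^*$.*

*(ii) Let $0<\sigma\le1$, and enlarge $\mathcal M_+$ by requiring only $\|Y-D^*\circ E^*(Y)\|\le\sigma$ a.s. The minimax risk then has order $(\sigma+M^{-\beta/d})^{\nu}$.*

We next describe what the fast rate requires of the encoder.

**Theorem 3.2 (Role of the Encoder).**

1. *Every procedure with $\operatorname{Lip}(\widehat E)\le L$, where $L\ge1$, has $\mathsf R\gtrsim L^{-m/(q-m)}M^{-\beta/d}$.*
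2. *Every pilot, of any latent dimension $d\le k\le m$, has $\mathsf R\lesssim M^{-\beta/d}$.*
3. *Some procedure has $\mathsf R\lesssim M^{-a}$ and $\operatorname{Lip}(\widehat E)\lesssim M^{2a}$.*

Assumption 5.3 of Chong and Feng (2026) bounds the Lipschitz constants of both maps. Under such a bound, taken sufficiently large, the minimax rate is $M^{-\beta/d}$ for every $d\le m<q$. For $m>d$, polynomial growth of the encoder's constant is necessary and sufficient to reach the rate of Theorem 3.1.

### 3.2 Distribution matching error analysis

The direct variant of LSDM matches the generator to the empirical law of $(X_i,\widehat E(Y_i))_{i\le n}$. The composite variant uses $(X_i,\widehat D\circ\widehat E(Y_i))_{i\le n}$. The sampling errors of these two targets are
$$\mathsf G=\sup_{\mathcal M_+}\mathbb E\,W_1\big(\widehat{\mathbb P}_{X,\widehat E(Y)},\mathbb P_{X,\widehat E(Y)}\big),\qquad
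\mathsf G_{\rm c}=\sup_{\mathcal M_+}\mathbb E\,W_1\big(\widehat{\mathbb P}_{X,\widehat D\circ\widehat E(Y)},\mathbb P_{X,\widehat D\circ\widehat E(Y)}\big),$$
where the population laws are taken with the trained maps fixed. Chong and Feng (2026) control the second through the first, which contributes a term $n^{-1/(p+m)}$ to their Theorem 5.2.

**Theorem 3.3 (Reconstruction–Matching Trade-off).** *Let $m>d$, $p+d\ge3$ and $N\ge n\ge1$.*

1. *Every procedure has $\mathsf R+\mathsf G\gtrsim n^{-1/(p+d)}$.*
2. *There is a constant $C_1$ such that, uniformly over $n^{-1/(p+d)}\le g\le n^{-1/(p+m)}$,*
$$\inf\{\mathsf R:\ \mathsf G\le C_1g\}\asymp M^{-a}\,\big(ng^{p+m}\big)^{-1/(q-m)}.$$
3. *For each such $g$, this order is attained by a procedure that also has $\mathsf G_{\rm c}\lesssim n^{-1/(p+d)}$.*

At the left endpoint, the latent sampling error retains its intrinsic rate. The reconstruction error is then $M^{-a}n^{\theta/(p+d)}$, which is already polynomially smaller than $M^{-\beta/d}$ if $p\ge1$.

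At the right endpoint, every rate-optimal autoencoder has $\mathsf G\gtrsim n^{-1/(p+m)}$ for large $n$. The composite target can still converge at rate $n^{-1/(p+d)}$. The two objectives, which receive the same bound in Chong and Feng (2026), can therefore have polynomially different sampling errors.

### 3.3 Geometric fidelity

Fast reconstruction does not give a better estimate of the support. Define
$$\mathsf F=\sup_{\mathcal M_+}\mathbb E\sup_{z\in[0,1]^m}\operatorname{dist}(\widehat D(z),\mathcal Y).$$
The following is a one-sided version of the usual lower bound for manifold estimation.

**Proposition 3.4.** *Every procedure satisfies $M^{1/d}\,\mathsf R+M^{\beta/d}\,\mathsf F\gtrsim1$.*

Theorem 5.3 of Chong and Feng (2026) derives fidelity from reconstruction. It assumes that the codes whose decoded distance to $\mathcal Y$ is at least half the maximum have probability at least $\rho$. If this holds throughout $\mathcal M_+$, it gives $\mathsf F\le2\mathsf R/\rho$. For a rate-optimal procedure with $m>d$, Proposition 3.4 then forces $\rho\lesssim M^{-\beta\theta/(\gamma d)}$. Such a procedure cannot satisfy the assumption with a constant $\rho$.

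## 4 Discussions

Reconstruction is statistically easier than support estimation because the encoder sees the new observation. The decoder only has to cover the region in which that observation may fall, and surplus dimensions let it cover this region more finely.

The results have three limitations. The constants depend on $q$, and the gain in the exponent is small when $m\ll q$. Framework 1 is not claimed to be computationally efficient. Theorem 3.3 concerns the sampling error of the matching target, and is not a lower bound on the final error of every latent generator. The logarithmic gap on $\mathcal M$ at $a=1$, and the rate for decoders smoother than the truth, remain open.

# Supplementary Material

## A Proofs of Main Results

We use three standard facts about Hölder norms of order at least one.

- Compositions of maps with bounded norms have bounded norm.
- A map on a cube extends to the whole space with comparable norm.
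- A sum of smooth bumps $s^\gamma\varphi((\cdot-w)/s)$ with disjoint supports has bounded $\mathcal H^\gamma$ norm, provided that each $s\le1$ and the profiles $\varphi$ have uniformly bounded derivatives.

The choices in Framework 1 are specified by closed conditions on compact sets, so they can be made measurably.

### A.1 Proof of Lemma 2.1

We may assume $r\le\sqrt q$. Put $Z=E^*(Y)$, $Z_i=E^*(Y_i)$ and
$$f=D^*-D_0\circ E_0\circ D^*.$$
Whatever the latent dimension of the pilot, $f$ lies in a fixed $\mathcal H^\beta$ ball of maps on $[0,1]^d$. Moreover, $f(Z_i)=0$ for all $i$, and $e(Y)=\|f(Z)\|$.

**The class $\mathcal M$.** By Lemma B.1, this ball has a uniform $r/2$-net $\mathcal N$ with $\log|\mathcal N|\lesssim r^{-d/\beta}$. For $u\in\mathcal N$, let $p_u=\mathbb P(\|u(Z)\|>r/2)$.

Let $\hat u$ be the net point nearest to $f$. Given the data, the event $e(Y)>r$ has probability at most $p_{\hat u}$. Also, $\|\hat u(Z_i)\|\le r/2$ for all $i$. A fixed $u$ has this last property with probability at most $\exp(-Mp_u)$. Hence $\mathbb P(p_{\hat u}>x)\le|\mathcal N|\exp(-Mx)$, and
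$$\mathbb P(e(Y)>r)\le\mathbb E\,p_{\hat u}\le\frac{1+\log|\mathcal N|}{M}\lesssim(\varepsilon_M/r)^{d/\beta}.$$

**The class $\mathcal M_+$.** Partition $[0,1]^d$ into cubes of side $h$, with $1/h$ an integer. Divide each cube into $\ell^d$ equal subcubes, where $\ell$ is a large constant.

Suppose every subcube of a cube $Q$ contains some $Z_i$. Let $P$ be the Taylor polynomial of $f$ of degree $\lceil\beta\rceil-1$ at the center of $Q$. Then $\|f-P\|\lesssim h^\beta$ on $Q$. Equivalence of norms on polynomials gives $\operatorname{Lip}(P|_Q)\le Ch^{-1}\sup_Q\|P\|$. Comparing each point with a zero of $f$ in its subcube yields
$$\sup_Q\|P\|\le Ch^\beta+C\ell^{-1}\sup_Q\|P\|.$$
For large $\ell$, it follows that $\|f\|\le C'h^\beta$ on $Q$.

The cube containing $Z$ has an empty subcube with probability at most $\ell^d\exp(-M(h/\ell)^d/2)$. Taking the largest admissible $h$ with $C'h^\beta\le r$ gives
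$$\mathbb P(e(Y)>r)\lesssim\exp\big(-c(r/\varepsilon_M)^{d/\beta}\big).$$
This implies the claim for every $\mu$. ∎

### A.2 Proof of Lemma 2.2

**Case $\gamma=1$.** For each $r=2^{-j}$, $j\ge1$, and each dyadic cube $Q\subset[0,1]^d$ of side $r$, put $W_Q=Q\times[r,2r]^{q-d}$. These $q$-dimensional cubes have disjoint interiors. Let $z_Q$ and $u_Q$ be the centers of $Q$ and $W_Q$. For $u=(z,v)\in W_Q$ and a large constant $A$, set
$$\Phi(u)=D_0(z)+\chi\Big(\frac{u-u_Q}{r}\Big)\big\{D_0(z_Q)-D_0(z)+A(u-u_Q)\big\}.$$
Elsewhere, set $\Phi(z,v)=D_0(z)$.

On $W_Q$, the term in braces has size $O(r)$ and Lipschitz constant $O(1)$. The corrections to $D_0$ are therefore uniformly Lipschitz, with disjoint supports, and $\|\Phi\|_{\mathcal H^1}\lesssim1$. By construction,
$$\Phi(W_Q)\supset D_0(z_Q)+[-Ar/4,Ar/4]^q.$$

If $e(y)=0$, then $y=\Phi(E_0(y),0)$. Otherwise choose the dyadic $r\le1/2$ with $r\le e(y)/(2\sqrt q)<2r$, and a cube $Q$ of side $r$ containing $E_0(y)$. Then $\|y-D_0(z_Q)\|\le Cr$, so $y\in\Phi(W_Q)$ once $A\ge4C$. On $W_Q$ we have $\|v\|_\infty\le2r\le e(y)/\sqrt q$.

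**Case $\gamma>1$.** Here $\beta>1$. Extend $D_0$ and $E_0$ to the whole spaces, and put $F=D_0\circ E_0$.

Fix $y_0\in[0,1]^q$. The derivative $F'(y_0)$ has rank at most $d$, so its kernel contains a subspace $V$ of dimension $q-d$. Let $\Pi$ be the orthogonal projection onto $V$, and define
$$\Psi(y)=y-\Pi F(y).$$
Since $F'(y_0)\Pi=0$, the derivative $\Psi'(y_0)=I-\Pi F'(y_0)$ has the bounded inverse $I+\Pi F'(y_0)$.

The derivative $\Psi'$ is uniformly Hölder continuous, so the inverse function theorem applies with uniform constants. It gives a local inverse of bounded $\mathcal H^\beta$ norm on a ball of fixed radius around $\Psi(y_0)$. Multiplying this inverse by a cutoff, we obtain a map $\Xi$ on $\mathbb R^q$ and a constant $r_0>0$ such that
$$\|\Xi\|_{\mathcal H^\beta}\lesssim1,\qquad \operatorname{supp}\Xi\subset B(\Psi(y_0),1),\qquad \Xi(\Psi(y))=y\ \text{ on }B(y_0,r_0).$$

Use orthonormal coordinates $(x,v)$ on $V^\perp\oplus V$. The $V$ component of $\Psi(y)$ is $\Pi(y-F(y))$, which has norm at most $e(y)$ for $y\in[0,1]^q$. Its $V^\perp$ component is that of $y$. In particular, $\Xi(x,v)=0$ when $\|x\|\ge\sqrt q+1$.

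Cover $[0,1]^q$ by boundedly many balls of radius $r_0$, with corresponding maps $\Xi_j$. Choose a constant $A$ and points $z_j$ so that the balls $B(z_j,(\sqrt q+1)/A)$ are disjoint and contained in $[0,1]^d$. Then
$$\Phi(z,v)=\sum_j\Xi_j\big(A(z-z_j),\sqrt q\,v\big)$$
has the required properties. ∎

### A.3 Proof of Lemma 2.3

If $m=d$, take $\Gamma=0$. Otherwise place cubes $U_j$ of side $t\lambda_j$, with disjoint interiors, along the diagonal of $[0,t]^{m-d}$. Put
$$s_j=2^{-j/\gamma},\qquad\omega_j=\lfloor t\lambda_j/s_j\rfloor.$$
Then $U_j$ contains $\omega_j^{m-d}$ cells of side $s_j$ with disjoint interiors.

If $\omega_j\ge1$, let $G_j$ be the set of centers of a partition of $[-1,1]^{q-m}$ into $\lfloor\omega_j^\theta\rfloor^{q-m}\le\omega_j^{m-d}$ equal cubes. Assign each $\zeta\in G_j$ its own cell, with center $w_\zeta$. On that cell, set
$$\Gamma(w)=2^{-j}\chi(u)\,(4u,\zeta),\qquad u=(w-w_\zeta)/s_j.$$
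Set $\Gamma=0$ outside the assigned cells. Since $2^{-j}=s_j^\gamma$, we have $\|\Gamma\|_{\mathcal H^\gamma}\lesssim1$.

The set $\Gamma([0,t]^{m-d})$ contains $0$. When $\omega_j\ge1$, it also contains $2^{-j}([-1,1]^{m-d}\times G_j)$. Its distance from any $v$ with $\|v\|_\infty\le2^{-j}$ is therefore at most
$$C2^{-j}(1+\omega_j)^{-\theta}\le C(t\lambda_j)^{-\theta}2^{-j\nu}.\qquad∎$$

### A.4 Proof of Theorem 3.1: upper bounds

Let $j(y)$ be the largest $j\in\{0,\dots,J\}$ with $e(y)\le\sqrt q\,2^{-j}$. Lemmas 2.2 and 2.3 and the Lipschitz property of $\Phi$ give
$$\|y-\widehat D\circ\widehat E(y)\|\lesssim(t\lambda_{j(y)})^{-\theta}\,2^{-j(y)\nu}.$$
We also have $\mathbb P(j(Y)=j)\lesssim(2^j\varepsilon_M)^\mu$. For $j<J$ this is Lemma 2.1, and for $j=J$ it holds because $2^J\varepsilon_M\ge1$. Thus
$$\mathbb E\|Y-\widehat D\circ\widehat E(Y)\|\lesssim t^{-\theta}\varepsilon_M^\mu\sum_{j=0}^J\lambda_j^{-\theta}2^{j(\mu-\nu)}.\tag{1}$$

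On $\mathcal M_+$, and on $\mathcal M$ when $a<1$, we can take $\mu>\nu$. With $\lambda_j=\frac12(J-j+1)^{-2}$, the sum is $O(2^{J(\mu-\nu)})$. Hence
$$\mathbb E\|Y-\widehat D\circ\widehat E(Y)\|\lesssim t^{-\theta}\varepsilon_M^\nu=t^{-\theta}M^{-a}.\tag{2}$$

In the remaining cases, $\mu=d/\beta$ and $\varepsilon_M^\mu=1/M$. If $a>1$, then $\mu<\nu$, and the weights $\lambda_j=\frac12(j+1)^{-2}$ make the sum in (1) bounded. If $a=1$, equal weights make it $(J+1)^{1+\theta}$. Taking $t=1$ proves the upper bounds. ∎

### A.5 Proof of Theorem 3.1: lower bounds

The key estimate limits how much of a thin slab a smooth decoder can approximate. For $0<\varepsilon\le1/2$, put
$$s=\varepsilon^{1/\gamma},\qquad T=\mathbb R^d\times[\tfrac12-\varepsilon,\tfrac12+\varepsilon]^{q-d}.$$

**Lemma A.1.** *Let $\|D\|_{\mathcal H^\gamma}\le K$, let $S\subset[0,1]^m$ be a cube of side at most $s$, and let $0<\tau\le1$. Then*
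$$\operatorname{vol}\{y\in T:\operatorname{dist}(y,D(S))\le\tau\varepsilon\}\lesssim s^d\,\varepsilon^{q-d}\,\tau^{q-m}.$$

**Proof.** Parametrize $S$ by $u\in[0,1]^m$, and split $D=(D_1,D_2)$ into its first $d$ and last $q-d$ coordinates. In the variable $u$, the map $D_1$ is $Cs$-Lipschitz. Taylor's theorem gives
$$D_2-\tfrac12\mathbf 1=P+R,$$
where $P$ is a polynomial map of degree at most $\lceil\gamma\rceil-1$. Both $\sup\|R\|$ and $\operatorname{Lip}(R)$ are at most $Cs^\gamma=C\varepsilon$.

Only parameters with $\operatorname{dist}(D(u),T)\le\varepsilon$ are relevant. These satisfy $\|P(u)\|_\infty\le A\varepsilon$ for a constant $A\ge1$. Group them according to the signs of all the polynomials
$$u_i-j\tau,\qquad P_l(u)-j\tau\varepsilon,\qquad i\le m,\quad l\le q-d,\quad j\in\mathbb Z,\ |j|\le A/\tau+1.$$
There are $O(1/\tau)$ polynomials of bounded degree in $m$ variables. By Lemma B.2, there are $O(\tau^{-m})$ groups.

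Two parameters in one group satisfy $\|u-u'\|_\infty\le\tau$ and $\|P(u)-P(u')\|_\infty\le\tau\varepsilon$. Within a group, $D_1$ therefore varies by $O(\tau s)$ and $D_2$ by $O(\tau\varepsilon)$. Since $\varepsilon\le s$, the $\tau\varepsilon$-neighborhood of the image of a group has volume $O((\tau s)^d(\tau\varepsilon)^{q-d})$. Summing over the groups proves the lemma. ∎

**The prior.** Partition $[0,1]^d$ into cubes $Q$ of side $h=1/\lceil(2M)^{1/d}\rceil$, with centers $z_Q$. Let the vectors $\xi_Q$ be independent and uniform on $[-1,1]^{q-d}$. Put $\varepsilon=c_0h^\beta$ and
$$D^*(z)=\Big(z,\ \tfrac12\mathbf 1+\varepsilon\sum_Q\chi\Big(\frac{z-z_Q}{h}\Big)\xi_Q\Big),\qquad E^*(y)=(y_1,\dots,y_d).$$
For a small constant $c_0\le1/8$, both maps take values in the unit cubes and have $\mathcal H^\beta$ norm at most $2q$. Let $(X,Z)$ be uniform on $[0,1]^{p+d}$, and let $Y=D^*(Z)$. Every such law belongs to $\mathcal M_+$, so it suffices to bound the risk averaged over $\xi$.

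Let $\mathcal F$ be generated by the data and the randomness of the procedure. Call $Q$ *empty* if it contains no $Z_i$. At least half of the cubes are empty, and their vectors $\xi_Q$ remain uniform given $\mathcal F$.

Let $\mathcal A$ be the event that $\|Z-z_Q\|_\infty\le h/4$ for some empty $Q$. Then $\mathbb P(\mathcal A)\ge\pi_0:=2^{-d-1}$. For every Borel set $B$,
$$\mathbb P(\mathcal A,\ Y\in B\mid\mathcal F,X)\le(2\varepsilon)^{-(q-d)}\operatorname{vol}\big(B\cap T\cap[0,1]^q\big).\tag{3}$$

**The rate $M^{-a}$.** Partition the latent cube into equal cells with side between $s/2$ and $s$. Write $\mathrm{err}=\|Y-\widehat D\circ\widehat E(Y)\|$. Let $\mathcal U$ be any collection of cells determined by $(\mathcal F,X)$. Lemma A.1 and (3) give, for $0<\tau\le1$,
$$\mathbb P\Big(\mathcal A,\ \widehat E(Y)\in\bigcup\mathcal U,\ \mathrm{err}\le\tau\varepsilon\Big)\lesssim s^d\tau^{q-m}\,\mathbb E|\mathcal U|.\tag{4}$$
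Take all $O(s^{-m})$ cells and $\tau=cs^\theta$. For small $c$, the probability in (4) is at most $\pi_0/2$. Hence
$$\mathsf R\ge\tfrac12\pi_0\tau\varepsilon\asymp\varepsilon^\nu\asymp M^{-a}.$$

**The rate $M^{-1}$ on $\mathcal M$.** Use the same prior with $h=1/2$, but change the law of $Z$. Spread mass $1/(2M)$ uniformly over one cube $Q_0$, and the remaining mass uniformly over the other cubes.

With probability at least $2^{-d-2}/M$, the cube $Q_0$ is empty and $\|Z-z_{Q_0}\|_\infty\le h/4$. Given this event and $\mathcal F$, the response has a bounded density on $T$. Here $\varepsilon$ and $s$ are constants. Summing Lemma A.1 over all cells, with a small constant $\tau$, shows that $\mathrm{err}\ge c$ with conditional probability at least $1/2$. Thus $\mathsf R(\mathcal M)\gtrsim1/M$. ∎

### A.6 Proof of Corollary 1

(i) Choose $D_0:[0,1]^d\to[0,1]^q$ of $\mathcal H^\beta$ norm at most $C_0$ whose range contains all responses. Let $E_0$ be a nearest-point encoder, so that $e(y)=\operatorname{dist}(y,D_0([0,1]^d))$.

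A uniform change of size $r$ in $D_0$ changes $e$ by at most $r$. The possible functions $e$ therefore have entropy $O(r^{-d/\beta})$, and $e(Y_i)=0$ for all $i$. The first argument of Section A.1 applies directly to this class. The case $\gamma=1$ of Lemma 2.2 uses no regularity of $E_0$, so (1) still holds. The lower bounds use a coordinate projection, whose norm is at most $2d$ for every Hölder order.

(ii) Choose a pair in the Hölder balls whose training errors are all at most $\sigma$. The map $y\mapsto y-D_0\circ E_0(y)$ is Lipschitz. In the notation of Section A.1, this gives $\|f(Z_i)\|\lesssim\sigma$ and $e(Y)\le\|f(Z)\|+C\sigma$.

The second argument of that section now yields $e(Y)\lesssim h^\beta+\sigma$, outside the same exceptional event. Thus Lemma 2.1 and the first bound in (2) hold with $\max(\varepsilon_M,\sigma)$ in place of $\varepsilon_M$.

For the lower bound, the enlarged class contains $\mathcal M_+$. It also contains a law with $Y$ uniform on $T\cap[0,1]^q$, where $\varepsilon=\sigma/(2\sqrt q)$. For that law, (3) and (4) hold with $\mathcal A$ the sure event. The risk is therefore at least $c\sigma^\nu$. ∎

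### A.7 Proof of Theorem 3.2

**Part 1.** Use the first prior of Section A.5. Cover $T\cap[0,1]^q$ by $O(\varepsilon^{-d})$ cubes of side $2\varepsilon$. The image of each cube under $\widehat E$ is covered by $O((L/\tau)^m)$ sets of diameter $\tau\varepsilon$. Since $\widehat D$ is Lipschitz, the points of $T\cap[0,1]^q$ reconstructed within $\tau\varepsilon$ have volume at most
$$C\varepsilon^{-d}(L/\tau)^m(\tau\varepsilon)^q.$$
By (3), $\mathbb P(\mathcal A,\ \mathrm{err}\le\tau\varepsilon)\lesssim L^m\tau^{q-m}$. Taking $\tau=cL^{-m/(q-m)}$ gives the claim.

**Part 2.** Integrate the tail bound of Lemma 2.1 with $\mu=2$.

**Part 3.** Take the procedure of Section A.4 with $t=1$, and define its nearest-point encoder on all of $\mathbb R^q$. Put $\delta=M^{-a}$. Choose a uniformly shifted grid of mesh $\delta$, and shrink each cell about its center by the factor $1-\delta$. On each shrunken cell, use the code of its center.

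Distinct shrunken cells are at least $\delta^2$ apart, so each coordinate of this encoder is $\delta^{-2}$-Lipschitz on their union. Extend each coordinate with the same constant by McShane's theorem, and truncate it to $[0,1]$.

On a shrunken cell, the reconstruction error increases by $O(\delta)$. A fixed point misses the shrunken cells with probability at most $q\delta$, and its error is always bounded. The risk therefore increases by $O(\delta)$. ∎

### A.8 Proof of Theorem 3.3

**Lower bounds.** Use the first prior of Section A.5, and put
$$\Delta=\min_{i\le n}\big\|(X,\widehat E(Y))-(X_i,\widehat E(Y_i))\big\|.$$
Any coupling with the empirical latent law moves the new code to a training code. Hence $\mathbb E\Delta\le\mathsf G$.

Since $(X,Z)$ is uniform and independent of $\mathcal F$, a volume bound gives
$$n^{-1/(p+d)}\lesssim\mathbb E\min_{i\le n}\big\|(X,Y)-(X_i,\widehat D\circ\widehat E(Y_i))\big\|\le\mathbb E\,\mathrm{err}+C\,\mathbb E\Delta.$$
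This proves Part 1.

For Part 2, suppose $\mathsf G\le C_1g$, and put $r=4C_1g/\pi_0$. Then $\mathbb P(\Delta>r)\le\pi_0/4$.

Let $\mathcal U$ consist of the latent cells within distance $r$ of some $\widehat E(Y_i)$ with $i\le n$ and $\|X_i-X\|\le r$. If $\Delta\le r$, then $\widehat E(Y)\in\bigcup\mathcal U$. Since $s\le h\le M^{-1/d}\le g$,
$$\mathbb E|\mathcal U|\lesssim nr^p(1+r/s)^m\lesssim ng^{p+m}s^{-m}.$$
Choose
$$\tau=c\,s^\theta\,(ng^{p+m})^{-1/(q-m)}.$$
Then $\tau\le c$, because $ng^{p+m}\ge g^{m-d}\ge s^{m-d}$. For small $c$, the probability in (4) is at most $\pi_0/4$. Consequently $\mathbb P(\mathrm{err}>\tau\varepsilon)\ge\pi_0/2$, which gives the lower bound in Part 2.

**Upper bounds.** Run Framework 1 on the $N\ge M/2$ unpaired responses only, with
$$t=(ng^{p+m})^{1/(m-d)}\in[g,1].$$
By (2), its risk is $O\big(M^{-a}(ng^{p+m})^{-1/(q-m)}\big)$.

Given the unpaired data, the paired codes are i.i.d. and lie in $[0,1]^{p+d}\times[0,t]^{m-d}$. For $2^{-j}\ge g$, the number of dyadic cubes of side $2^{-j}$ meeting this box is
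$$N_j\lesssim2^{j(p+d)}(t/g)^{m-d}=n(2^jg)^{p+d}.$$
Lemma B.3 and $p+d\ge3$ give
$$\mathsf G\lesssim g+g\sum_{j\ge0:\ 2^jg\le1}(2^jg)^{(p+d)/2-1}\lesssim g.$$
This fixes $C_1$ and completes Part 2.

For Part 3, couple each response with its reconstruction, in both the empirical and the population law. The autoencoder is independent of the paired data, so
$$\mathsf G_{\rm c}\le2\mathsf R+\sup_{\mathcal M_+}\mathbb E\,W_1(\widehat{\mathbb P}_{X,Y},\mathbb P_{X,Y}).$$
The law of $(X,Y)$ is supported on a Lipschitz image of $[0,1]^{p+d}$. By Lemma B.3, the last term is $O(n^{-1/(p+d)})$. Finally, $t\ge g\ge\varepsilon_M^{1/\gamma}$, so (2) gives $\mathsf R\lesssim\varepsilon_M\le n^{-1/(p+d)}$. ∎

### A.9 Proof of Proposition 3.4

Use the first prior of Section A.5, and condition on $\mathcal F$.

Suppose the range of $\widehat D$ contains a point $y$ whose first $d$ coordinates are within $h/8$, in sup norm, of the center of an empty cube $Q$. Choose $y$ and $Q$ as functions of $\mathcal F$, and let $\xi$ be the last coordinate of $\xi_Q$. Every point of $\mathcal Y$ is either at distance at least $h/8\ge\varepsilon$ from $y$, or has last coordinate $\frac12+\varepsilon\xi$. Since $\xi$ is uniform on $[-1,1]$, we have $\operatorname{dist}(y,\mathcal Y)\ge\varepsilon/2$ with conditional probability at least $1/2$.

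If there is no such point, then $\mathrm{err}\ge h/16$ whenever $Z$ is within $h/16$, in sup norm, of the center of an empty cube. This has conditional probability at least $8^{-d}/2$.

In both cases, the conditional expectation of $\mathrm{err}/h+\sup_z\operatorname{dist}(\widehat D(z),\mathcal Y)/\varepsilon$ is bounded below by a constant. Taking expectations proves the claim. ∎

## B Supporting Results

**Lemma B.1** (Kolmogorov and Tikhomirov, 1961). *For $r$ in any bounded interval $(0,r_0]$, a fixed $\mathcal H^\beta$ ball of maps $[0,1]^d\to\mathbb R^q$ has a uniform $r$-net $\mathcal N$ with $\log|\mathcal N|\le Cr^{-d/\beta}$.*

**Lemma B.2** (Warren, 1968; Pollack and Roy, 1993). *Any $k\ge1$ real polynomials of degree at most $b$ in $m$ variables realize at most $C(m,b)\,k^m$ sign vectors in $\{-,0,+\}^k$.*

**Lemma B.3** (Weed and Bach, 2019, Proposition 1, with the Cauchy–Schwarz inequality). *Let $P$ be a law on $[0,1]^k$ that charges at most $N_j$ dyadic cubes of side $2^{-j}$, and let $\widehat P$ be the empirical law of $n$ independent samples. For every integer $J\ge0$,*
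$$\mathbb E\,W_1(\widehat P,P)\le C(k)\Big(2^{-J}+\sum_{j=1}^J2^{-j}\sqrt{N_j/n}\Big).$$
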